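# A SHORT CONVERGENCE PROOF FOR THE BCDM-ADMM OF PANG AND TAO VIA AN EXACT AUGMENTED LAGRANGIAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pang and Tao combined block coordinate descent (BCDM) with the alternating direction method of multipliers (ADMM) to compute blockwise directional stationary points of linearly coupled, nonsmooth, nonconvex programs. We give a short proof of their theorem that every accumulation point of the method is such a point. We keep their Lipschitz, strong convexity, and rank assumptions and their threshold for the penalty parameter. We also state the semicontinuity of the multiconvex term that their proof uses tacitly, and show that it cannot be omitted. The proof rests on the observation that an exact augmented Lagrangian of Di Pillo–Grippo type decreases at every iteration. This function depends only on the current primal-dual pair and has a lower bound free of the multiplier, so the multipliers need not be bounded in advance. Under the same assumptions, the argument gives bounded iterates when the objective is coercive on the feasible set, and almost sure stationarity of the accumulation points of the randomized method.

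**Key words.** nonconvex optimization, directional stationarity, alternating direction method of multipliers, exact augmented Lagrangian

**AMS subject classifications.** 90C26, 68W20

## 1. Introduction.

Many convergence proofs for the nonconvex ADMM follow a pattern developed in [1, 5, 7, 13]. The primal steps lower the augmented Lagrangian, the multiplier step raises it, and the optimality condition of a smooth block shows that the rise is the smaller effect. When that block carries a proximal term, the estimate involves two consecutive steps. One then adds the squared length of the previous step to the Lagrangian and bounds the result from below by a further estimate along the iterates. See [12, 11] for this device and [8] for a recent use of it.

Pang and Tao [10] joined this pattern to the $\varepsilon$-argmax technique of [9] in order to treat the problem

$$
\begin{aligned}
&\underset{x\in\mathbf X}{\text{minimize}}\quad \theta(x)\triangleq\varphi(x)+H(x)-\sum_{i=1}^{I}\max_{1\le j\le J_i}g_{ij}(x^i)\\
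&\text{subject to}\quad r(x)\triangleq b-\sum_{i=1}^{I+1}A^ix^i=0 .
\end{aligned}
\tag{1}
$$

Here $\mathbf X=\prod_{i=1}^{I+1}X^i$ with each $X^i\subseteq\mathbb R^{n_i}$ closed and convex, $b\in\mathbb R^\ell$, and

- $\varphi$ is continuously differentiable on an open set containing $\mathbf X$;
- $H:\mathbf X\to\mathbb R$ is convex in each block when the others are fixed;
- each $g_{ij}$ is convex and continuously differentiable on an open set containing $X^i$.

Their main result [10, Theorem 4.3] says that, under the assumptions of subsection 3.1 and for a penalty parameter $\beta$ above an explicit threshold, every accumulation point of their algorithm is blockwise directionally stationary. The iterates are not assumed to be bounded, nor the objective to be bounded below.

We prove this theorem, with the same threshold, by means of a different merit function:

$$
V(x,z)\triangleq\underbrace{\theta(x)+z^Tr(x)+\frac\beta2\|r(x)\|^2}_{\triangleq\ \mathcal L(x,z)}+\frac2\beta\|z-\zeta(x)\|^2 .
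\tag{2}
$$

Here $\zeta(x)$ is the least-squares multiplier determined by the last block. Each new multiplier is close to the value of $\zeta$ at *both* ends of the primal step, and this makes $V$ decrease. Since $V$ is a strongly convex quadratic in $z$, completing a square bounds it below.

Several parts of the proof in [10] thereby disappear. We do not subtract the optimality conditions of consecutive iterations, carry a lagged iterate, or estimate $\|z^\nu\|$ to obtain the lower bound. Nor do we extract subsequences of multipliers or of selected indices: the multipliers converge to $\zeta(\bar x)$ along any subsequence on which the primal iterates converge to $\bar x$. The complete proof consists of subsection 3.2, Lemmas 4.1–4.3, and Theorem 4.4, and it uses no result of [10].

The ingredients have a history. Least-squares multiplier functions go back to Fletcher [4], and augmented Lagrangians that also penalize the error in the multiplier go back to Di Pillo and Grippo [2]. When the smooth block is minimized exactly and without a proximal term, as in [13], one has $z^\nu=\zeta(x^\nu)$ for $\nu\ge1$, and $V$ reduces to $\mathcal L$. Our handling of the pointwise maxima condenses that of [9, 10]; a similar comparison appears in the single-block analysis of [6]. Our contribution is the use of (2) as a Lyapunov function for the linearized Bregman iteration, which we have not seen elsewhere.

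Sections 2 and 3 fix the notation, the algorithm, and the assumptions. Section 4 proves the theorem and then strengthens the boundedness result [10, Proposition 4.4]. Section 5 derives the randomized result [10, Theorem 5.2] from the same lemmas. The appendix shows why semicontinuity of $H$ is needed.

## 2. Preliminaries.

All norms are Euclidean or induced by Euclidean norms, and $\widehat{\mathbf X}$ denotes the feasible set of (1). To treat all blocks alike, put $J_{I+1}=1$ and $g_{I+1,1}\equiv0$. For $i\le I+1$, let $g_i\triangleq\max_jg_{ij}$ and

$$
\mathcal M_{\varepsilon,i}(x^i)\triangleq\{j\mid g_{ij}(x^i)\ge g_i(x^i)-\varepsilon\},\qquad \mathcal M_i\triangleq\mathcal M_{0,i}.
$$

For $\varepsilon>0$, continuity gives $\mathcal M_i(\bar x^i)\subseteq\mathcal M_{\varepsilon,i}(x^i)$ whenever $x^i$ is near $\bar x^i$. By convexity, the linearization

$$
\widehat g_{ij}(v;x^i)\triangleq g_{ij}(x^i)+\nabla g_{ij}(x^i)^T(v-x^i)
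$$

satisfies $\widehat g_{ij}(\bullet;x^i)\le g_{ij}\le g_i$ on $X^i$.

Write $\nabla_i$ for the gradient and $H_i'(x;\bullet)$ for the directional derivative of $H$ in block $i$. Following [10], a point $\bar x\in\widehat{\mathbf X}$ is *blockwise d-stationary* if, for every $x\in\widehat{\mathbf X}$ and with $d=x-\bar x$,

$$
\sum_{i=1}^{I+1}\Big[\nabla_i\varphi(\bar x)^Td^i+H_i'(\bar x;d^i)-\max_{j\in\mathcal M_i(\bar x^i)}\nabla g_{ij}(\bar x^i)^Td^i\Big]\ge0 .
\tag{3}
$$

Let $\psi_i$ be convex and differentiable, hence continuously differentiable, on an open convex set containing $X^i$. Its Bregman distance is

$$
D_i(v,v')\triangleq\psi_i(v)-\psi_i(v')-\nabla\psi_i(v')^T(v-v').
$$

If $\psi_i$ is $\sigma_i$-strongly convex on $X^i$, then $D_i(v,v')\ge\frac{\sigma_i}2\|v-v'\|^2$ there. We also use the elementary descent lemma: if $\nabla f$ is $L$-Lipschitz on a convex set, then $f(v)\le f(v')+\nabla f(v')^T(v-v')+\frac L2\|v-v'\|^2$ on that set.

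## 3. The combined BCDM and ADMM.

When block $i$ is under discussion, $w[v]$ denotes the vector $w\in\mathbf X$ with that block replaced by $v$. Define the convex function

$$
Q_i(v;w,z)\triangleq\nabla_i\varphi(w)^T(v-w^i)+H(w[v])+D_i(v,w^i)+z^Tr(w[v])+\frac\beta2\|r(w[v])\|^2 .
$$

We abbreviate it to $Q_i(v)$ when $w$ and $z$ are clear.

**Algorithm 1.** Fix $\varepsilon>0$, $\beta>0$, $x^0\in\mathbf X$, and $z^0\in\mathbb R^\ell$. From $(x,z)=(x^\nu,z^\nu)$, compute $(x^+,z^+)=(x^{\nu+1},z^{\nu+1})$ as follows.

*Step 1.* For $i=1,\dots,I+1$ in turn, let $w=(x^+_{<i},x_{\ge i})$ and compute

$$
v_j=\operatorname*{argmin}_{v\in X^i}\big[Q_i(v;w,z)-\widehat g_{ij}(v;x^i)\big],\qquad j\in\mathcal M_{\varepsilon,i}(x^i).
$$

Set $x^{+,i}=v_k$, where $k$ minimizes $Q_i(v_j)-g_{ij}(v_j)$ over these indices $j$.

*Step 2.* Set $z^+=z+\beta r(x^+)$.

This is Algorithm 1 of [10]. We have only added constants to its subproblem objectives and test functions, which changes neither the minimizers nor the selected index.

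### 3.1. Assumptions.

Write $x=(u,y)$ with $y=x^{I+1}$, and put $B=A^{I+1}$ and $\psi=\psi_{I+1}$. Let $S$ be the lineality space of $X^{I+1}$, that is, the subspace of all $d$ with $X^{I+1}+\mathbb Rd\subseteq X^{I+1}$. The assumptions of [10] are the following.

**(A0)** Each $\nabla_i\varphi$ is $L_i$-Lipschitz on $\mathbf X$, and $\nabla_yH$ exists and is $L_H$-Lipschitz on $\mathbf X$. We write $L_\varphi=L_{I+1}$.

**(A1)** Each $\psi_i$ is $\sigma_i$-strongly convex on $X^i$, and $\nabla\psi$ is $L_\psi$-Lipschitz on $X^{I+1}$.

**(A2)** For some $\gamma>0$, $\|B^T\lambda+\mu\|\ge\sqrt\gamma\,\|\lambda\|$ for all $\lambda\in\mathbb R^\ell$ and $\mu\in S^\perp$.

**(A3)** $c\triangleq\min_{i\le I+1}(\sigma_i-L_i)>0$.

The threshold [10, (11)] is

$$
\underline\beta\triangleq\frac{8\,[\,2(L_\varphi^2+L_\psi^2)+L_H^2\,]}{\gamma\,c}.
\tag{4}
$$

The proof in [10] also passes to the limit in values of $H$. We record what this requires.

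**(C)** $H$ is lower semicontinuous on $\mathbf X$, and for each $i$ and $v\in X^i$ the function $w\mapsto H(w[v])$ is upper semicontinuous on $\mathbf X$.

Every continuous $H$ satisfies (C), and the theorem is false if either half of (C) is dropped (see the appendix). By (A1) and (C), each subproblem in Step 1 has a unique solution.

### 3.2. A multiplier function.

Let $P$ be the orthogonal projector onto $S$. Taking $\mu=PB^T\lambda-B^T\lambda$ in (A2) shows that all eigenvalues of $BPB^T$ are at least $\gamma$. The matrix $T\triangleq(BPB^T)^{-1}BP$ satisfies $TT^T=(BPB^T)^{-1}$, so

$$
TB^T=\mathrm{Id},\qquad TS^\perp=\{0\},\qquad\|T\|\le\gamma^{-1/2}.
\tag{5}
$$

The function $\zeta$ in (2) is the continuous map

$$
\zeta(x)\triangleq T\,\nabla_y(\varphi+H)(x).
$$

Since $e^Tr+\frac2\beta\|e\|^2\ge-\frac\beta8\|r\|^2$ for all vectors $e$ and $r$, the choice $e=z-\zeta(x)$ gives

$$
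V(x,z)\ge\theta(x)+\zeta(x)^Tr(x)+\frac{3\beta}8\|r(x)\|^2\qquad\forall\,x\in\mathbf X,\ z\in\mathbb R^\ell .
\tag{6}
$$

If there is no coupling constraint ($\ell=0$), then $z$, $r$, and $\zeta$ are absent and $V=\theta$.

## 4. Convergence proof.

Assume (A0)–(A3) and (C) throughout. The three lemmas concern a single iteration $(x,z)\mapsto(x^+,z^+)$. The first compares the new multiplier with $\zeta$ at the two ends of the step.

**Lemma 4.1.** *We have*

$$
\|z^+-\zeta(x)\|^2+\|z^+-\zeta(x^+)\|^2\le\frac{c\,\underline\beta}4\,\|x^+-x\|^2 .
$$

*Proof.* By Step 2, the gradient of the last subproblem at its minimizer $y^+$ is $G-B^Tz^+$, where

$$
G=\nabla_y\varphi(u^+,y)+\nabla_yH(x^+)+\nabla\psi(y^+)-\nabla\psi(y).
$$

This gradient lies in $S^\perp$ because $y^++S\subseteq X^{I+1}$. Hence $z^+=TG$ by (5). With $a=(L_\varphi^2+L_\psi^2)^{1/2}$, the Lipschitz bounds and the Cauchy–Schwarz inequality give

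$$
\begin{aligned}
\sqrt\gamma\,\|z^+-\zeta(x)\|&\le L_\varphi\|u^+-u\|+L_\psi\|y^+-y\|+L_H\|x^+-x\|\le(a+L_H)\|x^+-x\|,\\
\sqrt\gamma\,\|z^+-\zeta(x^+)\|&\le(L_\varphi+L_\psi)\|y^+-y\|\le\sqrt2\,a\,\|x^+-x\| .
\end{aligned}
$$

Square and add, using $(a+L_H)^2+2a^2\le4a^2+2L_H^2=\gamma c\underline\beta/4$. ∎

The second lemma contains all that we need from the selection rule in Step 1.

**Lemma 4.2.** *In the update of block $i$,*

$$
Q_i(x^{+,i})-g_i(x^{+,i})\le Q_i(v)-\widehat g_{ij}(v;x^i)\qquad\forall\,v\in X^i,\ j\in\mathcal M_{\varepsilon,i}(x^i).
\tag{7}
$$

*Consequently, $\mathcal L(x^+,z)\le\mathcal L(x,z)-\frac c2\|x^+-x\|^2$.*

*Proof.* Use in order $g_i\ge g_{ik}$, the choice of $k$, and $g_{ij}\ge\widehat g_{ij}$:

$$
Q_i(v_k)-g_i(v_k)\le Q_i(v_k)-g_{ik}(v_k)\le Q_i(v_j)-g_{ij}(v_j)\le Q_i(v_j)-\widehat g_{ij}(v_j;x^i).
$$

The definition of $v_j$ now gives (7). Next, the descent lemma for $\varphi$ and the lower bound on $D_i$ give, for any $w\in\mathbf X$ and $v\in X^i$,

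$$
\mathcal L(w[v],z)-\mathcal L(w,z)+\frac{\sigma_i-L_i}2\|v-w^i\|^2\le(Q_i-g_i)(v)-(Q_i-g_i)(w^i).
\tag{8}
$$

In Step 1 we have $w^i=x^i$. Taking $v=x^i$ and $j\in\mathcal M_i(x^i)$ in (7) shows that the right side of (8) is nonpositive at $v=x^{+,i}$. Sum over $i$. ∎

**Lemma 4.3.** *We have*

$$
V(x^+,z^+)\le V(x,z)-\frac c2\Big(1-\frac{\underline\beta}{\beta}\Big)\|x^+-x\|^2 .
$$

*Proof.* By Step 2,

$$
\mathcal L(x^+,z^+)-\mathcal L(x^+,z)=\frac1\beta\|z^+-z\|^2\le\frac2\beta\|z-\zeta(x)\|^2+\frac2\beta\|z^+-\zeta(x)\|^2 .
$$

Together with Lemma 4.2, this yields

$$
V(x^+,z^+)\le V(x,z)-\frac c2\|x^+-x\|^2+\frac2\beta\Big(\|z^+-\zeta(x)\|^2+\|z^+-\zeta(x^+)\|^2\Big).
$$

Apply Lemma 4.1. ∎

We can now prove the theorem of Pang and Tao.

**Theorem 4.4.** *Assume (A0)–(A3) and (C), and let $\beta>\underline\beta$. Every accumulation point $\bar x$ of the sequence $\{x^\nu\}$ generated by Algorithm 1 is feasible and satisfies (3). Moreover, $z^\nu\to\zeta(\bar x)$ along every subsequence on which $x^\nu\to\bar x$.*

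*Proof.* Let $x^\nu\to\bar x$ along $\nu\in\kappa$. The right side of (6) is lower semicontinuous, so $V(x^\nu,z^\nu)$ is bounded below along $\kappa$. By Lemma 4.3 this sequence is nonincreasing. It therefore converges, and $x^{\nu+1}-x^\nu\to0$. Lemma 4.1 now shows that both $z^{\nu+1}-\zeta(x^\nu)$ and $z^\nu-\zeta(x^\nu)$ tend to zero. So does their difference $\beta r(x^{\nu+1})$. Hence $r(\bar x)=0$, and along $\kappa$ the multipliers $z^\nu$ tend to $\bar z\triangleq\zeta(\bar x)$ while all intermediate points $w$ of Step 1 tend to $\bar x$.

Fix $i$ and $j\in\mathcal M_i(\bar x^i)$. Then (7) holds with this $j$ for all large $\nu\in\kappa$. Take the lower limit on its left side and the upper limit on its right side. By (C) and $g_i(\bar x^i)=\widehat g_{ij}(\bar x^i;\bar x^i)$, we find that $\bar x^i$ minimizes $Q_i(\bullet;\bar x,\bar z)-\widehat g_{ij}(\bullet;\bar x^i)$ on $X^i$. The Bregman and penalty terms have zero gradient at $\bar x^i$, so

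$$
\nabla_i\varphi(\bar x)^Td^i+H_i'(\bar x;d^i)-\nabla g_{ij}(\bar x^i)^Td^i\ge\bar z^TA^id^i\qquad\forall\,d^i\in X^i-\bar x^i .
\tag{9}
$$

Given $x\in\widehat{\mathbf X}$, put $d=x-\bar x$ and, for each $i$, choose $j$ attaining the maximum in (3). Summing (9) over $i$ gives (3), because $\sum_iA^id^i=0$. ∎

We turn to the existence of accumulation points. Each of the two growth conditions in [10, Proposition 4.4] implies that $\theta$ is coercive on $\mathbf X$. Coercivity on the smaller set $\widehat{\mathbf X}$ is enough. As in [13], we move the last block to restore feasibility.

**Proposition 4.5.** *Under the assumptions of Theorem 4.4, suppose that $\theta$ has bounded sublevel sets on $\widehat{\mathbf X}$. Then $\{(x^\nu,z^\nu)\}$ is bounded. If $\{x^\nu\}$ has an isolated accumulation point $\bar x$, then $(x^\nu,z^\nu)\to(\bar x,\zeta(\bar x))$.*

*Proof.* For $x\in\mathbf X$, let $\widehat x=(u,\,y+T^Tr(x))$. By (5), $T^T$ maps into $S$ and $BT^T=\mathrm{Id}$, so $\widehat x\in\widehat{\mathbf X}$. The descent lemma in the last block gives

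$$
\theta(\widehat x)\le\theta(x)+\zeta(x)^Tr(x)+\frac{L_\varphi+L_H}{2\gamma}\|r(x)\|^2 .
$$

If $\ell\ge1$, then $X^{I+1}$ contains a line by (A2), so $c\le\sigma_{I+1}\le L_\psi$. Since $2(L_\varphi^2+L_\psi^2)+L_H^2\ge2L_\psi(L_\varphi+L_H)$, formula (4) gives $\beta\gamma\ge16(L_\varphi+L_H)$. Thus (6) and Lemma 4.3 imply

$$
\theta(\widehat x^{\,\nu})+\frac\beta4\|r(x^\nu)\|^2\le V(x^\nu,z^\nu)\le V(x^0,z^0).
$$

This also holds when $\ell=0$. It follows that $\{\widehat x^{\,\nu}\}$ is bounded, and then that $\{\theta(\widehat x^{\,\nu})\}$ is bounded below, by lower semicontinuity. Hence $\{r(x^\nu)\}$ and $\{x^\nu\}$ are bounded, and so is $\{z^\nu\}$ by Lemma 4.1.

The last assertion follows by a standard argument; cf. [3, Proposition 8.3.10]. Choose $\rho>0$ so that $\bar x$ is the only accumulation point within distance $2\rho$ of $\bar x$. Only finitely many iterates lie in the compact shell $\rho\le\|x-\bar x\|\le2\rho$. As $x^{\nu+1}-x^\nu\to0$, the sequence eventually cannot jump across this shell. It therefore stays within distance $\rho$ of $\bar x$ and converges to it. Theorem 4.4 gives the limit of $z^\nu$. ∎

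## 5. Randomized choice of subproblems.

The randomized method [10, Algorithm 3] solves one subproblem per block. At $(x,z)$ it draws a tuple $s\in\prod_{i\le I}\mathcal M_{\varepsilon,i}(x^i)$. Conditionally on the past, each such tuple has probability at least a fixed $p>0$; in [10], $p=p_{\min}^I$. The method computes in turn the trial blocks

$$
\widetilde u^{\,i}=\operatorname*{argmin}_{v\in X^i}\big[Q_i(v;w,z)-\widehat g_{is_i}(v;x^i)\big],\qquad w=(\widetilde u_{<i},x_{\ge i}),\quad i\le I .
$$

It sets $u^+=\widetilde u$ if

$$
\mathcal L((\widetilde u,y),z)-\mathcal L(x,z)+\sum_{i\le I}\frac{\sigma_i-L_i}2\|\widetilde u^{\,i}-x^i\|^2\le0,
\tag{10}
$$

and $u^+=u$ otherwise. The last block and the multiplier are updated as in Algorithm 1.

Because $V$ decreases on every sample path, probability is needed only to ensure that the relevant tuples are drawn. We use Lévy's extension of the Borel–Cantelli lemma [14, Theorem 12.15]: if $\{\mathcal F_\nu\}$ is a filtration and $E_\nu\in\mathcal F_{\nu+1}$, then almost surely $\sum_\nu\operatorname{Prob}(E_\nu\mid\mathcal F_\nu)=\infty$ implies that infinitely many $E_\nu$ occur.

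**Theorem 5.1.** *Assume (A0)–(A3) and (C), and let $\beta>\underline\beta$. With probability one, every accumulation point of the sequence $\{x^\nu\}$ generated by the randomized method is feasible and satisfies (3).*

*Proof.* Lemma 4.1 uses only the last block and Step 2. The descent inequality of Lemma 4.2 follows from the acceptance rule for the first $I$ blocks, and as before for the last. Hence Lemma 4.3 and the first paragraph of the proof of Theorem 4.4 hold on every sample path.

Apply Lévy's lemma to the events "$x^\nu\in U$ and $s$ is drawn at iteration $\nu$," for each tuple $s$ and each open ball $U$ with rational center and radius. There are countably many pairs $(U,s)$. Thus, outside a single null set, if $x^\nu\in U$ with $s$ eligible for infinitely many $\nu$, then $s$ is drawn at infinitely many of these $\nu$.

Fix a path outside this null set, an accumulation point $\bar x$, and $s\in\prod_{i\le I}\mathcal M_i(\bar x^i)$. The tuple $s$ is eligible near $\bar x$. Shrinking $U$ around $\bar x$, we obtain a subsequence on which $x^\nu\to\bar x$ and $s$ is always drawn. On it, $\eta_i\triangleq g_i(x^i)-g_{is_i}(x^i)\to0$ for each $i\le I$. The trial objective is $\sigma_i$-strongly convex and majorizes $Q_i-g_i$, so

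$$
(Q_i-g_i)(\widetilde u^{\,i})\le(Q_i-g_i)(x^i)+\eta_i-\frac{\sigma_i}2\|\widetilde u^{\,i}-x^i\|^2 .
$$

By (8), the left side of (10) is at most $\sum_{i\le I}\big(\eta_i-\frac{\sigma_i}2\|\widetilde u^{\,i}-x^i\|^2\big)$. A rejected trial therefore satisfies $\sum_i\sigma_i\|\widetilde u^{\,i}-x^i\|^2<2\sum_i\eta_i$, while an accepted trial satisfies $\widetilde u-u=u^+-u$. In either case $\widetilde u-u\to0$ along the subsequence.

Finally, (7) holds with $\widetilde u^{\,i}$ in place of $x^{+,i}$ and with $j=s_i$, and it holds unchanged for the last block. Passing to the limit as in Theorem 4.4 gives (9) for these indices, with $\bar z=\zeta(\bar x)$. Since $s$ was arbitrary, (3) follows. ∎

## 6. Conclusions.

Under (A0)–(A3) and (C), the function (2) is a Lyapunov function for the BCDM-ADMM whenever $\beta$ exceeds the threshold of Pang and Tao. Its decrease and its explicit lower bound give stationarity of accumulation points for both versions of the method. Assumption (A2) enters through the construction of $\zeta$, and we make no claim about problems in which it fails.

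## Appendix. The role of semicontinuity.

In both examples below, the last block is a free scalar $y$ absent from $\theta$, the coupling constraint is $y=0$, and $y^0=z^0=0$. Thus $y$ and $z$ remain zero. We take $g_{ij}\equiv0$, $\psi_i=\frac12\|\bullet\|^2$, and $\varphi$ linear, so that (A0)–(A3) hold.

**Example 1.** Let $X^1=[0,1]$ and $\varphi=0$. Let $H(t)=t^2/2$ for $t>0$ and $H(0)=1$. This function is convex and upper semicontinuous. From $t^0=1$ the algorithm generates $t^\nu=2^{-\nu}$. The limit violates (3), since $H'(0;1)=-\infty$.

**Example 2.** Let $t\in X^1=[0,1]$ and $(p,q)\in X^2=\{(p,q)\mid p^2\le q\}$. Put $\varphi=q-t/2$ and $H=t\,p^2/q$, with $H=0$ when $q=0$. Then $H$ is multiconvex and lower semicontinuous. Start from $t=0$ and $(p,q)=(1,1)$.

While $p^2/q=1$, the first block stays at zero, and the second moves to the projection of $(p,q-1)$ onto $X^2$. This projection is $(p_+,p_+^2)$, where $p=(1+2\lambda)p_+$ and $\lambda=1+p_+^2-p^2\ge0$. So $p^\nu$ is positive and nonincreasing, which forces $\lambda\to1$ and then $p^\nu\to0$. The iterates converge to the origin. There the derivative of $\theta$ in the feasible direction of increasing $t$ is $-1/2$, and (3) fails.
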